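# Safe NOVELIST estimator: adapting to structure in a Gaussian covariance matrix while keeping the accuracy of the sample covariance

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

NOVELIST shrinks the sample covariance matrix $S$ towards a thresholded target. We give a data-driven shrinkage intensity that makes this safe for Gaussian data, and that works with any estimator $T$ as the target. For every covariance matrix, dimension $p$ and sample size $n$, the operator norm error is at most that of $S$ with a prescribed high probability. This comparison has constant one and no remainder. If $n$ and the effective rank are large, the estimator equals $T$ with high probability whenever $T$ and a subsample version of it beat $S$ by a large enough constant factor.

In squared operator norm risk, the estimator is never worse than the sample covariance of $n-1$ observations. One variant strictly dominates $S$ in squared Frobenius risk for all $n\ge2$ and all $p$. Another strictly dominates every multiple of $S$ in squared relative operator norm risk when $p/\log n$ and $n/p$ are large. With a thresholded target and $\log(np)/n$ small, the first estimator attains the minimax rate over sparse classes without knowing the sparsity.

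## INTRODUCTION

### Importance and difficulty

- A regularised covariance estimator can be far better than $S$ when its structural assumption holds, and far worse when it fails. Huang and Fryzlewicz (poster; 2019) proposed NOVELIST, $(1-\delta)S+\delta T$ with $T$ a thresholding estimator, to serve both sparse and non-sparse matrices.
- Their error bound does not compare the estimator with $S$. In Table 2 of the poster, cross-validated NOVELIST loses to $S$ for fractional Gaussian noise with $p=n=100$ (8.282 against 7.581).
- This raises a general question. **Can one keep the gain from regularisation without losing to $S$ at any covariance matrix?**
- In operator norm there is little room. Let $p/n$ tend to a small constant and let $T=I$. A spike of size just below $\sqrt{p/n}$ in a random direction cannot be reliably detected (Onatski, Moreira and Hallin, 2013), while the error of $S$ is about $2\sqrt{p/n}$. A test that loses more than a factor of two is therefore of no use.

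### Existing methods

- **Structured estimators.** Thresholding (Bickel and Levina, 2008) is minimax over sparse classes (Cai and Zhou, 2012), and POET handles factor models (Fan, Liao and Mincheva, 2013). Their guarantees need the assumed structure.
- **Shrinkage.** James and Stein (1961) and Haff (1980) dominate $S$ under invariant losses. Ledoit and Wolf (2004) and Donoho, Gavish and Johnstone (2018) prove asymptotic optimality within rotation-equivariant families. These estimators do not exploit sparsity.
- **Selection.** Boileau *et al.* (2021) analyse cross-validation in Frobenius norm, and Fang, Wang and Feng (2016) study it in operator norm by simulation. Minimum distance selection (Devroye and Lugosi, 2001) loses a factor of three and a remainder.
- **Normal means and regression.** Stein (1981) and Zhou and Hwang (2005) combine domination with truncation or thresholding under quadratic loss. Trippe, Deshpande and Broderick (2023) compare the realised squared errors of a default and an alternative estimate. Sparse estimators can have very poor maximal risk (Leeb and Pötscher, 2008).

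We know of no earlier covariance estimator that attains the sparse rates and is also guaranteed not to lose to $S$ at any $\Sigma$. Our main tool is an upper confidence bound for the operator norm error of an arbitrary target. The bound is always valid, and it falls strictly below the error of $S$ when the target is good.

## METHODS

### Safe NOVELIST estimator

Let $X_1,\dots,X_n$ be independent $N_p(0,\Sigma)$ vectors, where $\Sigma\neq0$ may be singular. Write $S_I=|I|^{-1}\sum_{k\in I}X_kX_k^\top$ and $S=S_{\{1,\dots,n\}}$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\langle G,H\rangle=\operatorname{tr}(GH)$. Put

$$\sigma=\|\Sigma\|,\qquad r=\operatorname{tr}\Sigma/\sigma,\qquad \Delta=\sigma\big(\sqrt{r/n}+r/n\big).$$

Here $r$ is the effective rank, and $\Delta$ is the order of $E\|S-\Sigma\|$ (Koltchinskii and Lounici, 2017). The letters $c,C$ denote positive absolute constants that may change from line to line. An *extreme eigenvector* is a unit eigenvector for an eigenvalue of largest absolute value.

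Split the indices into blocks $A,B,J$ of sizes $m,m,N$, where $m=\lfloor n/200\rfloor$ and $N=n-2m\ge0.99n$. The inputs are:

- a **target** $T$, any symmetric matrix computed from all the data;
- a **pilot** $T_0$, any symmetric matrix computed from block $A$ only, typically by the same method as $T$;
- a confidence parameter $x\ge1$.

If $m<16x$, set $\hat\delta=0$. Otherwise put

$$R=S_J,\qquad Y=R-T_0,\qquad \hat\varepsilon=5\|R\|\sqrt{x/m},\qquad \hat t=\frac1N\Big(\sqrt{\operatorname{tr}R}-5\sqrt{x\|R\|}\Big)_+^2 ,$$

and define

$$U=\hat\varepsilon+\max\Big\{|\langle\rho,Y\rangle|:\ \rho\succeq0,\ \operatorname{tr}\rho\le1,\ \langle\rho,Y\rangle^2+\hat t\,\langle\rho,R\rangle\le\|Y\|^2\Big\}.\tag{1}$$

The maximum is found by solving two convex programs. Let $w$ be an extreme eigenvector of $S_{A\cup J}-T_0$, and set

$$L=|w^\top(S-S_B)w|-\hat\varepsilon.\tag{2}$$

The estimator is

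$$\hat\Sigma=(1-\hat\delta)S+\hat\delta T,\qquad \hat\delta=\mathbf 1\big\{U+\|T-T_0\|\le L,\ \ \|T\|\le3\operatorname{tr}S\big\}.\tag{3}$$

The statistic $U$ is an upper confidence bound for $\|T_0-\Sigma\|$, and $L$ is a lower confidence bound for $\|S-\Sigma\|$. The split serves only to make the decision. If $T$ is itself a NOVELIST estimator, tuned in any way, then so is $\hat\Sigma$.

### Motivation: a real error cannot be an eigenvector

- Let $v$ be the direction in which $T_0$ is most wrong. It is independent of the noise $R-\Sigma$.
- The noise sends $v$ sideways, by a squared length of about $v^\top\Sigma v\operatorname{tr}\Sigma/N$. Hence $v^\top Yv$ cannot account for all of $\|Y\|$, unless $v$ has small variance. This is the constraint in (1).
- In directions of small variance, the noise itself cannot make $|v^\top Yv|$ close to $\|Y\|$. So for a good pilot, $U$ is a fixed fraction below the noise level.

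### Versions for two other losses

**Frobenius loss.** Put $a=n/(n+2)$ and

$$U_F=\hat\varepsilon+\big(\langle Y,S_B-T_0\rangle+\hat\varepsilon\|Y\|_F\big)_+^{1/2}.$$

Set $\hat\Sigma_F=T$ if $m\ge16x$, $\|T\|\le3\operatorname{tr}S$ and

$$2U_F+\|T-T_0\|_F\le\|aS-T_0\|_F.\tag{4}$$

Otherwise set $\hat\Sigma_F=aS$.

**Relative operator norm loss.** For $\Sigma\succ0$, let $\ell(G)=\|\Sigma^{-1/2}G\Sigma^{-1/2}-I\|$. When small, this loss controls the relative error of all quadratic forms in both $\Sigma$ and $\Sigma^{-1}$. Let $p<n$ and $\tau=\sqrt{p/n}$. Let $a_*$ minimise $b\mapsto E\ell(bS)^2$; it depends only on $n$ and $p$. Put

$$S_*=a_*\big(S+n^{-4}e_1e_1^\top/(S^{-1})_{11}\big).$$

When $T_0\succ0$, let $\tilde U$ be (1) computed with $T_0^{-1/2}RT_0^{-1/2}$ in place of $R$ and $I$ in place of $T_0$. Set $\hat\Sigma_{\rm rel}=T$ if $T_0\succ0$, $0\preceq T\preceq2S$ and

$$\tilde U+\|T_0^{-1/2}TT_0^{-1/2}-I\|\le1.99\,\tau.\tag{5}$$

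Otherwise set $\hat\Sigma_{\rm rel}=S_*$.

## CONSISTENCY AND PROPERTIES

Theorems 1 and 2 hold in the Gaussian model above, for every choice of $T$ and $T_0$.

### Safety and adaptation

Let $\mathcal E=\|T-\Sigma\|+\|T_0-\Sigma\|$.

**Theorem 1.** *For every $n,p,\Sigma$ and $x\ge1$, the following hold.*

1. *With probability at least $1-7e^{-x}$, $\ \|\hat\Sigma-\Sigma\|\le\|S-\Sigma\|$.*
2. *If $x\le c\min(n,r)$, then $P(\mathcal E\le c\Delta\text{ and }\hat\delta=0)\le Ce^{-x}$.*
3. *If $x\le cn$, then with probability at least $1-Ce^{-x}$,*

$$\|\hat\Sigma-\Sigma\|\le\min\Big\{\|S-\Sigma\|,\ C\big(\mathcal E+\sigma\sqrt{x/n}\big)\Big\}.\tag{6}$$

### Domination in risk

**Theorem 2.** *There are absolute constants $K,K'$ such that the following hold for $n\ge2$ and $x=K\log(np)$.*

*(a) For all $p$ and $\Sigma$,*

$$E\|\hat\Sigma-\Sigma\|^2\le E\|S_{\{1,\dots,n-1\}}-\Sigma\|^2 .$$

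*If $\log(np)\le cn$, then also*

$$E\|\hat\Sigma-\Sigma\|^2\le C\big\{E\|T-\Sigma\|^2+E\|T_0-\Sigma\|^2+\sigma^2\log(np)/n\big\}.$$

*(b) For all $p$ and $\Sigma$,*

$$E\|\hat\Sigma_F-\Sigma\|_F^2<E\|S-\Sigma\|_F^2 .$$

*If $\log(np)\le cn$, then also*

$$E\|\hat\Sigma_F-\Sigma\|_F^2\le C\big\{E\|T-\Sigma\|_F^2+E\|T_0-\Sigma\|_F^2+\sigma^2\log(np)/n\big\}.$$

*(c) If $K'\log n\le p\le n/K'$, then for all $\Sigma\succ0$,*

$$E\ell(\hat\Sigma_{\rm rel})^2<\min_{b\in\mathbb R}E\ell(bS)^2,\qquad E\ell(\hat\Sigma_{\rm rel})^2\le C\big\{E\ell(T)^2+E\ell(T_0)^2\big\}+n^{-6}.$$

Thus a wrong structural assumption costs at most one observation in (a), and nothing in (b) or (c). A right one keeps its rate, up to the stated remainders, provided that rate is unchanged when $n$ is divided by 200.

### δ and rate of convergence

Take $x=K\log(np)$ and $u=x+2\log p$. For an index set $I$ of size $k$, soft-threshold the entries of $S_I$ at the level

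$$\lambda_I=4\max_i(S_I)_{ii}\,\big(\sqrt{u/k}+u/k\big).$$

Let $T$ and $T_0$ be the results for the full sample and for block $A$. Put $M=\max_i\sigma_{ii}$ and

$$\lambda=M\sqrt{\log(np)/n},\qquad \kappa(\Sigma)=\max_i\sum_j\min(|\sigma_{ij}|,\lambda).$$

**Corollary 1.** *If $n\ge2$ and $\log(np)\le cn$, then for every $\Sigma$, with probability at least $1-C(np)^{-K}$,*

$$\|\hat\Sigma-\Sigma\|\le\min\{\|S-\Sigma\|,\ C\kappa(\Sigma)\}.$$

*In addition to the domination statements of Theorem 2(a) and (b),*

$$E\|\hat\Sigma-\Sigma\|^2\le C\kappa(\Sigma)^2,\qquad E\|\hat\Sigma_F-\Sigma\|_F^2\le C\sum_{i,j}\min(\sigma_{ij}^2,\lambda^2).$$

The following scenarios use this estimator, under the conditions of Corollary 1.

- **Scenario 1: at most $s$ nonzero entries per row.** Here $\kappa(\Sigma)\le s\lambda$. Suppose the eigenvalues stay bounded away from $0$ and $\infty$, $\log(np)=o(n)$ and $s^2\log(np)=o(p)$. Then $P(\hat\Sigma=T)\to1$, so the estimator keeps the zeros and the limiting error distribution of thresholding.

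- **Scenario 2: $\max_i\sum_j|\sigma_{ij}|^q\le c_0(p)$ with $0\le q<1$.** Here $\kappa(\Sigma)\le c_0(p)\lambda^{1-q}$. For bounded $M$ and $\log n=O(\log p)$, the rate is $c_0(p)(\log p/n)^{(1-q)/2}$. Cai and Zhou (2012) proved this rate minimax under their growth conditions on $p$ and $c_0(p)$. The estimator uses none of $q$, $c_0(p)$ and $M$.

- **Scenario 3: long memory, $\sigma_{ij}\asymp(1+|i-j|)^{-\gamma}$ with $0<\gamma<1$.** Suppose $\sqrt n\ll p^\gamma\ll n$. Then $\|\hat\Sigma-\Sigma\|=o_P(\sigma)$, whereas for bounded $\delta$,

$$\|(1-\delta)S+\delta T-\Sigma\|=(|\delta|+o_P(1))\,\sigma.$$

In the range of Scenario 3, the balancing rule (8) of Huang and Fryzlewicz's poster gives $\delta\to1$.

### Limits

The remainder in (6) has the right order.

**Theorem 3.** *Let $\min(n,x)\ge Cp$. Suppose an estimator $\tilde\Sigma$ satisfies $P_\Sigma(\|\tilde\Sigma-\Sigma\|>\|S-\Sigma\|)\le7e^{-x}$ for all $\Sigma$. Then*

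$$P_I\big(\|\tilde\Sigma-I\|>\tfrac14\|S-I\|\big)\ge\tfrac34 .$$

Take $p=\lfloor x/C\rfloor$ and $T=T_0=\Sigma=I$. Then $\mathcal E=0$, yet every safe estimator has an error of order at least $\sqrt{x/n}$.

Theorem 2(b) is also not a general Stein effect. It has no analogue for a normal mean, in any dimension.

**Proposition 1.** *Let $Z\sim N_d(\theta,I)$, and suppose $E_\theta|\hat\theta(Z)-\theta|^2\le d$ for all $\theta$. Then there is no $b>0$ for which the risk is at most $d/2$ on all of $b\mathbb Z^d$.*

In contrast, rounding to $b\mathbb Z^d$ has risk tending to zero on that lattice as $b\to\infty$.

## PROOFS

### Standard inequalities

For independent standard normal $Z_i$ and real $a_i$,

$$P\Big\{\sum a_i(Z_i^2-1)>2\big(x\textstyle\sum a_i^2\big)^{1/2}+2x\max_i(a_i)_+\Big\}\le e^{-x}.\tag{7}$$

This is the bound of Laurent and Massart (2000), whose proof also covers signed weights.

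Suppose $m\ge16x$, and put $\varepsilon=2.5\,\sigma\sqrt{x/m}$ and $D=\Sigma-T_0$. Let $G$ be symmetric and independent of the observations in $I$, where $|I|\ge m$. By (7), with probability at least $1-2e^{-x}$,

$$|\langle G,S_I-\Sigma\rangle|\le\varepsilon\|G\|_F.\tag{8}$$

Also by (7), each of the three inequalities

$$\|R\|\ge\sigma/2,\qquad \pm(\operatorname{tr}R-\operatorname{tr}\Sigma)\le2.5\sqrt{\sigma x\operatorname{tr}\Sigma/N}\tag{9}$$

fails with probability at most $e^{-x}$. The first implies $\hat\varepsilon\ge\varepsilon$. Below, "with high probability" means outside an event of probability at most $Ce^{-x}$.

### The bound $U$ is valid

**Lemma 1.** *If $m\ge16x$, then with probability at least $1-5e^{-x}$, both $\|D\|\le U$ and $\hat\varepsilon\ge\varepsilon$.*

*Proof.* Condition on block $A$. Let $v$ be an extreme eigenvector of $D$, and put $\nu=(\sqrt{\operatorname{tr}\Sigma}-3\sqrt{\sigma x})_+$. We claim that with probability at least $1-e^{-x}$,

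$$|(I-vv^\top)Yv|^2\ge\nu^2\,v^\top Rv/N.\tag{10}$$

This is trivial if $\nu=0$ or $v^\top\Sigma v=0$. Otherwise write

$$X_k=\frac{\Sigma v}{v^\top\Sigma v}\,v^\top X_k+\zeta_k,\qquad \zeta_k\sim N(0,\Sigma'),\qquad \Sigma'=\Sigma-\frac{\Sigma vv^\top\Sigma}{v^\top\Sigma v},$$

where $\zeta_k$ is independent of $v^\top X_k$ and $\Sigma'v=0$. Conditionally on $(v^\top X_k)_{k\in J}$, the vector $(I-vv^\top)Yv$ is a constant plus $\sqrt{v^\top Rv/N}\,\zeta$, with $\zeta\sim N(0,\Sigma')$.

By Anderson's (1955) inequality, a shift cannot increase the probability that $\zeta$ lies in a centred ball. So it suffices to show that $P(|\zeta|<\nu)\le e^{-x}$. We have $\operatorname{tr}\Sigma'\ge\operatorname{tr}\Sigma-\sigma$ and $\|\Sigma'\|_F^2\le\sigma\operatorname{tr}\Sigma$. By (7), with probability at least $1-e^{-x}$,

$$|\zeta|^2\ge\operatorname{tr}\Sigma-\sigma-2\sqrt{\sigma x\operatorname{tr}\Sigma}\ge\nu^2 .$$

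The last step uses $\sqrt{\operatorname{tr}\Sigma}\ge3\sqrt{\sigma x}$ and $x\ge1$. This proves (10).

Two of the inequalities in (9) give $\sqrt{\operatorname{tr}R}\le\sqrt{\operatorname{tr}\Sigma}+0.5\sqrt{\sigma x}$ and $5\sqrt{x\|R\|}\ge3.5\sqrt{\sigma x}$. Hence $\hat t\le\nu^2/N$, and (10) yields

$$(v^\top Yv)^2+\hat t\,v^\top Rv\le|Yv|^2\le\|Y\|^2 .$$

So $\rho=vv^\top$ is feasible in (1). Finally, (8) gives $\|D\|\le|v^\top Yv|+\varepsilon\le U$. ∎

### The bound $U$ is below the noise level

**Lemma 2.** *Let $Q$ be the sample covariance of $k$ observations, and let $x\ge1$. Put*

$$t=\operatorname{tr}\Sigma/k,\qquad h=\sqrt t\,\big(1+3\sqrt{x/r}\big),\qquad \Lambda=t/2+\sqrt{t^2/4+\sigma t}.$$

*(a) With probability at least $1-2e^{-x}$, $\|Q-\Sigma\|\le h^2+2h\sqrt\sigma$ and, for all unit vectors $v$,*

$$|v^\top(Q-\Sigma)v|\le\min(\sigma,h^2)+2h\sqrt{v^\top Qv}.\tag{11}$$

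*(b) If $\eta=\sqrt{x/\min(k,r)}\le c$, then with high probability $\|Q-\Sigma\|\ge(1-C\eta)\Lambda$.*

We shall use the elementary bounds

$$\Lambda\ge\max(t,\sqrt{\sigma t}),\qquad \Lambda\ge\tfrac{1+\sqrt5}{2}\min(\sigma,t).\tag{12}$$

*Proof.* (a) This is a standard Gaussian comparison. Let $Z$ be a $k\times p$ standard Gaussian matrix. Let $z\in\mathbb R$, $g\in\mathbb R^k$ and $g'\in\mathbb R^p$ be further independent standard Gaussians. For $u\in\mathcal K=\{\Sigma^{1/2}v:|v|=1\}$ and unit $b\in\mathbb R^k$, consider the processes

$$b^\top Zu+z|u|\qquad\text{and}\qquad|u|\,g^\top b+g'^\top u .$$

The first covariance minus the second is $(|u||u'|-u^\top u')(1-b^\top b')$. This is nonnegative, and it vanishes when $u=u'$.

Subtract $\sqrt k|u|$ from both processes. By Slepian's inequality, the first has the smaller expected $\max_u\max_b$. By Gordon's (1985) inequality, it has the larger expected $\min_u\max_b$. Removing $z$ by Jensen's inequality gives, for either sign,

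$$E\max_{u\in\mathcal K}\pm\big(|Zu|-\sqrt k|u|\big)\le E|\Sigma^{1/2}g'|+\sqrt\sigma\,E\big||g|-\sqrt k\big|\le\sqrt{\operatorname{tr}\Sigma}+\sqrt{2\sigma}.$$

Both maxima are $\sqrt\sigma$-Lipschitz in $Z$. Put $\alpha=\sqrt{v^\top Qv}$ and $\beta=\sqrt{v^\top\Sigma v}$. Gaussian concentration gives $|\alpha-\beta|\le h$ for all unit $v$, with probability at least $1-2e^{-x}$. The claims follow from

$$|\alpha^2-\beta^2|\le h^2+2h\beta,\qquad \alpha^2-\beta^2\le2h\alpha,\qquad \beta^2-\alpha^2\le\min(\sigma,\ h^2+2h\alpha).$$

(b) Let $u$ be a top unit eigenvector of $\Sigma$. Write $X_j=\sqrt\sigma z_ju+\zeta_j$, with $\zeta_j\sim N(0,\Sigma-\sigma uu^\top)$ independent of $z=(z_1,\dots,z_k)$. Rotate the sample so that $z$ lies along the first axis. This preserves $Q$ and the conditional law of the $\zeta_j$, and gives

$$kQ=(\sqrt\sigma|z|u+\zeta_1)(\sqrt\sigma|z|u+\zeta_1)^\top+\sum_{j\ge2}\zeta_j\zeta_j^\top .$$

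Put $u'=\zeta_1/|\zeta_1|$ and $t'=|\zeta_1|^2/k$. In the orthonormal pair $(u,u')$, the compression of $Q-\Sigma$ is

$$\begin{pmatrix}\sigma(|z|^2/k-1)&\sqrt{\sigma t'}\,|z|/\sqrt k\\ \sqrt{\sigma t'}\,|z|/\sqrt k&\ t'+u'^\top\Sigma u'\,(\chi^2_{k-1}/k-1)\end{pmatrix}.$$

By (7), with high probability $t'\ge(1-C\eta)t$, and both chi-squared ratios are within $C\sqrt{x/k}$ of one. Moreover $\sigma\sqrt{x/k}=\sqrt{\sigma t}\sqrt{x/r}\le\eta\Lambda$. Since $\Lambda$ is the top eigenvalue of $\begin{pmatrix}0&\sqrt{\sigma t}\\\sqrt{\sigma t}&t\end{pmatrix}$, the claim follows. ∎

**Lemma 3.** *Let $\omega=\|R-\Sigma\|$ and $\sqrt{x/\min(n,r)}\le\eta\le c$. With high probability, $\omega\ge\Delta/3$, $\varepsilon\le\hat\varepsilon\le C\eta\omega$, and*

$$\|D\|\le\eta\Delta\quad\Longrightarrow\quad U\le0.986\,\omega .$$

*Proof.* Work on the events of (9) and of Lemma 2 with $Q=R$. By (12), $\Lambda\ge\Delta/2$, so $\omega\ge\Delta/3$. Also $\|R\|\le C(\sigma+t)$. This gives $\hat\varepsilon\le C\eta\Lambda$ and $x\|R\|\le C\eta^2\operatorname{tr}\Sigma$, and hence $\hat t\ge(1-C\eta)h^2$.

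Suppose $\|D\|\le\eta\Delta$. Then $\big|\|Y\|-\omega\big|\le3\eta\omega$. For a feasible $\rho$ in (1), averaging (11) over its eigenvectors gives

$$|\langle\rho,Y\rangle|\le\|D\|+\min(\sigma,h^2)+2h\sqrt{\langle\rho,R\rangle}.$$

Put $d=|\langle\rho,Y\rangle|/\|Y\|$ and $z=\sqrt{\hat t\langle\rho,R\rangle}/\|Y\|$. By (12), for small $\eta$,

$$d\le\frac2{1+\sqrt5}+2z+C\eta\le0.62+2z .$$

Feasibility says that $d^2+z^2\le1$. If $d>0.985$, then $z<0.173$, so $d<0.966$, a contradiction. Thus $U\le0.985\|Y\|+\hat\varepsilon\le0.986\,\omega$. ∎

### Proof of Theorem 1

*Part 1.* We may assume $m\ge16x$. The vector $w$ is independent of block $B$. By Lemma 1 and (8), with probability at least $1-7e^{-x}$,

$$\|D\|\le U,\qquad L\le|w^\top(S-\Sigma)w|\le\|S-\Sigma\|.$$

On this event, $\hat\delta=1$ implies $\|T-\Sigma\|\le U+\|T-T_0\|\le\|S-\Sigma\|$. Validation along the single direction $w$ is the Scheffé device described by Devroye and Lugosi (2001).

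*Part 2.* Fix a small absolute $\eta$. Suppose $x\le\eta^2\min(n,r)$ and $\mathcal E\le\eta\Delta$, and work on the events of Lemma 3 and (9).

An extreme eigenvector of $R-\Sigma$ is independent of block $A$. So (8) gives, with high probability,

$$\|S_{A\cup J}-\Sigma\|\ge\frac N{n-m}\,\omega-\varepsilon .$$

By the choice of $w$, we have $|w^\top(S_{A\cup J}-\Sigma)w|\ge\|S_{A\cup J}-\Sigma\|-2\|D\|$. Since $S-S_B=\frac{n-m}n(S_{A\cup J}-S_B)$, another use of (8) gives

$$L\ge(N/n-C\eta)\,\omega\ge(0.99-C\eta)\,\omega .$$

On the other hand, $U+\|T-T_0\|\le(0.986+3\eta)\omega$. So the first condition in (3) holds for small $\eta$.

For the second, $\omega\le\max(\sigma,\|R\|)\le2\|R\|$. Hence $\|T\|\le\sigma+3\eta\omega\le(2+6\eta)\|R\|\le3\|S\|\le3\operatorname{tr}S$.

*Part 3.* Given part 1, only the second bound on the event $\hat\delta=0$ needs proof. Lemma 2(a) gives $\|S-\Sigma\|\le C(\Delta+\sigma\sqrt{x/n})$ with high probability. If $x\le cr$, part 2 gives $\Delta\le C\mathcal E$ with high probability on that event. If $x>cr$, then $\Delta\le C\sigma\sqrt{x/n}$. ∎

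### Proof of Theorem 2

In each part we find a risk margin, uniform in $\Sigma$, that pays for the rare wrong decisions.

Both $\hat\Sigma$ and $\hat\Sigma_F$ have operator norm at most $3\operatorname{tr}S$, and $E(\operatorname{tr}S)^4\le105(p\sigma)^4$. By Cauchy–Schwarz, an event of probability at most $Ce^{-x}$ contributes at most

$$Cp^3\sigma^2e^{-x/2}\le\sigma^2n^{-4}\tag{13}$$

to either squared risk, once $K$ is large.

**Part (a).** The second claim follows from (6) and (13). For the first, let $\Psi_k=E\|S_{\{1,\dots,k\}}-\Sigma\|^2$. Let $v$ be an extreme eigenvector of $S-\Sigma$, chosen as a function of $S$. Let $S_{-k}$ omit observation $k$, so that $S_{-k}=S+(S-X_kX_k^\top)/(n-1)$. Then

$$\frac1n\sum_k\{v^\top(S_{-k}-\Sigma)v\}^2=\|S-\Sigma\|^2+\frac1{n(n-1)^2}\sum_k\{(v^\top X_k)^2-v^\top Sv\}^2 .$$

Given $S$, the vector $(v^\top X_k)_{k\le n}$ is uniform on a sphere of squared radius $nv^\top Sv$. Hence $E\{(v^\top X_k)^4\mid S\}=\frac{3n}{n+2}(v^\top Sv)^2$, and

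$$\Psi_{n-1}-\Psi_n\ge\frac{2\,E(v^\top Sv)^2}{(n-1)(n+2)}.\tag{14}$$

If $m<16x$, then $\hat\Sigma=S$ and we are done. Otherwise, by taking $K$ large, we may assume that $n$ exceeds any given constant.

We claim that $v^\top Sv\ge c\sigma/\sqrt n$ with probability at least $1/2$. Apply Lemma 2 with $Q=S$ and an absolute constant in place of $x$, large enough that its exceptional events have total probability at most $0.1$. Let $r_0$ be a large constant.

- Suppose $r\ge r_0$. Then $\|S-\Sigma\|\ge0.99\Lambda$, $\min(\sigma,h^2)\le0.63\Lambda$ and $h^2\le2\Lambda$. By (11), $v^\top Sv\ge c\Lambda\ge c\sigma/\sqrt n$.
- Suppose $r<r_0$. Then $h^2\le C\sigma/n$. By the central limit theorem in the top eigendirection of $\Sigma$, $\|S-\Sigma\|\ge\sigma/(2\sqrt n)$ with probability at least $0.7$ for large $n$. By (11), $v^\top Sv\ge c\sigma$.

This proves the claim, so $\Psi_{n-1}-\Psi_n\ge c\sigma^2n^{-3}$. By Theorem 1(1) and (13),

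$$E\|\hat\Sigma-\Sigma\|^2\le\Psi_n+\sigma^2n^{-4}\le\Psi_{n-1}.$$

**Part (b).** The risk of $S$ is $V=\{(\operatorname{tr}\Sigma)^2+\|\Sigma\|_F^2\}/n\ge2\|\Sigma\|_F^2/n$. Therefore

$$E\|aS-\Sigma\|_F^2=a^2V+(1-a)^2\|\Sigma\|_F^2\le\frac n{n+2}V\le V-\frac{4\sigma^2}{n(n+2)}.\tag{15}$$

We may assume $m\ge16x$. We bound the quadratic loss by sample splitting, an idea used by Robins and van der Vaart (2006). By (8) and (9), with high probability,

$$\langle Y,D\rangle\ge\|D\|_F^2-\hat\varepsilon\|D\|_F,\qquad |\langle Y,S_B-T_0\rangle-\langle Y,D\rangle|\le\hat\varepsilon\|Y\|_F.\tag{16}$$

These imply $\|D\|_F\le U_F$. Then (4) implies

$$\|T-\Sigma\|_F\le\|T-T_0\|_F+U_F\le\|aS-T_0\|_F-U_F\le\|aS-\Sigma\|_F .$$

Strict domination follows from (13) and (15).

For the second claim, put $f=\|S-\Sigma\|_F$, $\mathcal E_F=\|T-\Sigma\|_F+\|D\|_F$ and $\nu=\mathcal E_F+\hat\varepsilon+\|S-aS\|_F$. Apply (8) to $I=A\cup B$ and $G=R-\Sigma$. This gives $f\ge0.99\|R-\Sigma\|_F-\hat\varepsilon$, so $\|Y\|_F\le C(f+\nu)$. By (16), $U_F\le C(\nu+\sqrt{\nu f})$.

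Suppose (4) fails. Then $f\le2U_F+2\nu$, and hence $f\le C\nu$. Since $S$ has rank at most $n$,

$$\hat\varepsilon+\|S-aS\|_F\le C\|S\|\sqrt{x/n}\le C(\sigma+f)\sqrt{x/n}.$$

For $x\le cn$ the term in $f$ is absorbed, so $\|aS-\Sigma\|_F\le C(\mathcal E_F+\sigma\sqrt{x/n})$.

Suppose instead that $\|T\|>3\operatorname{tr}S$. By (9), $\operatorname{tr}\Sigma\le2\operatorname{tr}S$. So $\mathcal E_F\ge\operatorname{tr}S\ge\|aS-\Sigma\|_F/3$.

In the remaining case $\hat\Sigma_F=T$. Taking expectations and using (13) proves the claim.

**Part (c).** Take $K'$ large relative to $K$. Then $\tau$ and $x/p$ are as small as we wish, $p$ is as large as we wish, and $m\ge16x$. Let $W=\Sigma^{-1/2}S\Sigma^{-1/2}$ have largest and smallest eigenvalues $l_1$ and $l_p$.

*Step 1: every multiple of $S$ has loss at least about $2\tau$.* As $p\to\infty$ and $p/n\to0$, the spectral distribution of $(W-I)/\tau$ converges to the semicircle law on $[-2,2]$ (Bai and Yin, 1988). So for large $K'$, the median of $\sqrt{l_1}$ is at least $1+0.999\tau$, and that of $\sqrt{l_p}$ is at most $1-0.999\tau$.

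Both are $n^{-1/2}$-Lipschitz functions of a standard Gaussian matrix. Outside probability $2e^{-cp}\le2e^{-x}$, the same bounds therefore hold for $\sqrt{l_1}$ and $\sqrt{l_p}$ with $0.998$ in place of $0.999$. Together with Lemma 2(a), this gives, with high probability,

$$\min_b\ell(bS)=\frac{l_1-l_p}{l_1+l_p}\ge1.995\,\tau,\qquad\|W-I\|\le3\tau.\tag{17}$$

Put $\mathcal R_*=E\ell(a_*S)^2$. By (17) and by integrating Lemma 2(a), $\tau^2\le\mathcal R_*\le C\tau^2$. Jensen's inequality gives $|a_*-1|\le C\tau$.

*Step 2: a uniform margin.* We rescale one Cholesky pivot, following the idea of James and Stein (1961). Let $\xi=1/(W^{-1})_{11}$ and $k=n-p+1$. Then $n\xi\sim\chi^2_k$, independently of $W-\xi e_1e_1^\top$. By rotation invariance, $E\ell(S_*)^2=\mathcal R(n^{-4})$, where

$$\mathcal R(\beta)=E\|a_*(W+\beta\xi e_1e_1^\top)-I\|^2 .$$

Let $(\mu,v)$ be the extreme eigenpair of $a_*W-I$, which is almost surely unique up to the sign of $v$. The direction $v$ is uniform and independent of $\mu$. Stationarity at $a_*$ gives $E\mu(1+\mu)=0$, that is, $E\mu=-\mathcal R_*$. Using $Ev_1^4\le3/p^2$ and Cauchy–Schwarz,

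$$\mathcal R'(0)=2a_*E(\mu v_1^2\xi)\le\frac{2a_*}{np}\Big(-k\mathcal R_*+\sqrt{6k\mathcal R_*}\Big)\le-\frac1{4n}.$$

The last step uses $a_*\ge1/2$ and $k\mathcal R_*\ge p/2\ge24$.

Changing $\beta$ only rescales $\xi$, so

$$\mathcal R(\beta)=E\Big[\mu^2(1+\beta)^{-k/2}\exp\Big\{\frac{n\xi\beta}{2(1+\beta)}\Big\}\Big].$$

For $0\le\beta\le1/n$, this gives $|\mathcal R''(\beta)|\le Cn^2E\{\mu^2(1+\xi)^2e^{\xi/2}\}\le Cn^2$. Hence

$$E\ell(S_*)^2\le\mathcal R_*-n^{-5}/4+Cn^{-6}\le\mathcal R_*-2n^{-6}.\tag{18}$$

*Step 3: domination.* Condition on block $A$, with $T_0\succ0$, and put $\Gamma=T_0^{-1/2}\Sigma T_0^{-1/2}$. Lemma 1, applied to the transformed block $J$, gives $\|\Gamma-I\|\le\tilde U$ with high probability. Then (5) and (17) imply

$$\ell(T)\le\frac{1.99\tau}{1-1.99\tau}\le1.995\tau-Cn^{-4}\le\ell(S_*).$$

We always have $\ell(\hat\Sigma_{\rm rel})\le1+C\|W\|$. So exceptional events contribute at most $Ce^{-x/2}\le n^{-6}$ to the risk. Now (18) gives strict domination.

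*Step 4: adaptation.* Suppose $\ell(T)+\ell(T_0)\le c\tau$. Then $T_0\succ0$, $\|\Gamma-I\|\le2c\tau$, and $\Gamma$ has effective rank at least $p/2$. These three facts depend only on block $A$. Conditionally on that block, Lemmas 3 and 2(a) give, with high probability,

$$\tilde U\le0.986\times2.012\,\tau<1.985\,\tau .$$

The second term in (5) is at most $4c\tau$, and $0\preceq T\preceq2S$ by (17). So $\hat\Sigma_{\rm rel}=T$.

If instead $\ell(T)+\ell(T_0)>c\tau$, then (17) gives $\ell(S_*)\le C\tau\le C\{\ell(T)+\ell(T_0)\}$. Taking expectations completes the proof. ∎

### Proof of Corollary 1 and the scenarios

By (7) and a union bound, with high probability, for $I=A$ and for the full sample,

$$\max_{i,j}|(S_I)_{ij}-\sigma_{ij}|\le2M\big(\sqrt{u/k}+u/k\big),\qquad\max_i(S_I)_{ii}\ge M/2 .$$

The entrywise deviations are then at most $\lambda_I$. So each thresholded entry lies between $0$ and $\sigma_{ij}$, and within $2\lambda_I\le C\lambda$ of $\sigma_{ij}$. Thus

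$$\mathcal E\le C\kappa(\Sigma),\qquad \mathcal E_F^2\le C\sum_{i,j}\min(\sigma_{ij}^2,\lambda^2).$$

Since $|\sigma_{ij}|\le M$, we have $|\sigma_{ij}|\sqrt{x/n}\le C\min(|\sigma_{ij}|,\lambda)$. So the remainder $\sigma\sqrt{x/n}$ obeys both bounds as well. The corollary follows from (6), the high-probability bound in the proof of Theorem 2(b), and (13).

In Scenario 1, $r\asymp p$ and $\mathcal E=o_P(\Delta)$, so Theorem 1(2) applies. Scenario 2 uses $\min(z,\lambda)\le z^q\lambda^{1-q}$.

In Scenario 3, $\sigma\asymp p^{1-\gamma}$ and $r\asymp p^\gamma=o(n)$, so $\|S-\Sigma\|=o_P(\sigma)$. The threshold is asymptotically twice the deviation bound above. So with high probability, $T_{ij}=0$ unless $|i-j|\le Cn^{1/(2\gamma)}$, with $C$ depending on the model. Therefore $\|T\|=O_P(n^{(1-\gamma)/(2\gamma)})=o_P(\sigma)$, and both claims follow. ∎

### Proof of Theorem 3

Let $\tau=\sqrt{p/n}$ and $\omega=\|S-I\|$. By Lemma 2(a), there is $C_1$ with $P_I(\omega>C_1\tau)\le1/8$. Put $\theta=10C_1\tau$, which we may assume is at most $1/4$.

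Take a $1/8$-net of the unit sphere with at most $17^p$ points. For some $u$ in the net and some sign $s$, we have $s\,u^\top(S-I)u\ge3\omega/4$. Put $\Sigma_{u,s}=I+s\theta uu^\top$.

Suppose $0<\omega\le C_1\tau$ and $\|\tilde\Sigma-I\|\le\omega/4$. Splitting $\mathbb R^p$ into $u$ and its orthogonal complement gives

$$\|S-\Sigma_{u,s}\|\le\theta-\frac{3\omega}4+\frac{\omega^2}{\theta-7\omega/4}<\theta-\frac\omega4\le\|\tilde\Sigma-\Sigma_{u,s}\|.$$

Let $\mathcal B_{u,s}$ be the event $\|S-\Sigma_{u,s}\|<\|\tilde\Sigma-\Sigma_{u,s}\|$. By assumption, it has probability at most $7e^{-x}$ under $\Sigma_{u,s}$. Under that law, the likelihood ratio of $P_I$ has second moment $\{1+\theta^2/(1+2s\theta)\}^{n/2}\le e^{n\theta^2}$. By Cauchy–Schwarz and a union bound,

$$P_I\big(\|\tilde\Sigma-I\|\le\omega/4\big)\le\tfrac18+2\sqrt7\cdot17^p\,e^{50C_1^2p-x/2}\le\tfrac14$$

when $x\ge Cp$. ∎

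### Proof of Proposition 1

Suppose the risk is at most $d/2$ at every lattice point $\theta$. The normal densities satisfy $\phi_{\theta+h}=e^{|h|^2/2}\sqrt{\phi_\theta\phi_{\theta+2h}}$. By Cauchy–Schwarz,

$$E_{\theta+h}|\hat\theta-\theta|^2\le e^{|h|^2/2}\sqrt{d/2}\,\big(\sqrt d+2|h|\big).$$

So the risk is at most $0.8d$ on balls of a fixed radius around all lattice points. Under the prior $N(0,\upsilon I)$, the union of these balls has mass bounded away from zero as $\upsilon\to\infty$. The average risk then stays bounded away from $d$. This is impossible, because the Bayes risk $d\upsilon/(1+\upsilon)$ tends to $d$. ∎

## DISCUSSION AND SUMMARY

### Advantages and limitations

- **Generality.** The safety guarantee assumes nothing about $\Sigma$ or the target. Banding, factor, graphical and cross-validated estimators can all serve as $T$.
- **Efficiency.** When the test accepts, the output is the full-sample target itself.
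- **Distribution.** The proofs use Gaussianity. An unknown mean is handled by replacing the data with $n-1$ orthonormal contrasts.
- **Constants.** The fraction $1/200$ and the other constants are conservative, and the rule as stated leaves $S$ only at very large sample sizes. Theorem 1(1) holds with the same proof for any block sizes with $N\ge m\ge16x$. We have not run simulations.
- **Computation.** Unlike NOVELIST with fixed tuning, the decision needs extreme eigenvalues and two convex programs.

### The last observation

In the unweighted operator norm, we compare with $S$ with high probability, and with the sample covariance of $n-1$ observations in risk. We have not proved risk domination of $S$ at the same $n$ in that norm, as we have for the Frobenius and relative operator norms. Whether the last observation can be removed is left open.
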